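# The Price of an Unknown Propensity Score in Time-Series Policy Choice

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies policy choice from one observational time series when the propensity score is unknown and the dynamics of outcomes and covariates are unrestricted. We assume bounded outcomes, strict overlap and sequential unconfoundedness. The propensity score either belongs to an arbitrary class $\mathcal E$ or equals an observed outside forecast. For every $\mathcal E$, and every policy class containing the two constant rules, the minimax regret in conditional welfare averaged over $n$ dates has exact order $\sqrt{(L\wedge n)/n}+V_n/n$. Here $L$ is the Littlestone dimension of the policy class, and $V_n$ is the minimax squared-loss regret of sequential forecasting against $\mathcal E$. The constants depend only on the overlap bound. Without the outside forecast, if $\mathcal E$ contains the constant propensities, uniformly consistent choice is possible exactly when $L<\infty$ and $V_n=o(n)$. We also bound the regret of choosing between two $H$-period plans. That bound is sharp up to a polynomial in $H$, for a particular pair of plans, when all members of $\mathcal E$ attain the overlap bound at a common point.

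## 1 Introduction

A planner who wants to learn from macroeconomic history observes one path of one economy, and the policies along that path were not assigned by a known lottery. Kitagawa, Wang and Xu (2022), henceforth KWX, bring statistical treatment choice (Manski, 2004; Kitagawa and Tetenov, 2018) to this setting. Their time-series empirical welfare maximization (T-EWM) rule weights past outcomes by inverse propensity scores. When the scores are estimated, their regret bound inherits the estimation error at first order. They ask whether this can be improved, as Athey and Wager (2021) improve it for cross-sectional data. They also leave longer-run welfare for future work.

Three features of time series block the cross-sectional answer. First, doubly robust methods gain accuracy from an estimated outcome regression, and that regression cannot be learned if it changes freely from date to date. Second, future covariates respond to current treatments, so cross-fitting and full-sample balancing destroy the martingale structure of the scores. Third, a variable observed just after a treatment may be a consequence of it, or may reveal a confounder that preceded it.

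This paper finds the minimax regret without Markov, mixing or stationarity assumptions. We maintain bounded outcomes, strict overlap and sequential unconfoundedness. The planner has a class $\mathcal E$ of candidate propensity scores. She also sees an outside forecast of each policy decision, and allows that this forecast may be the true score. For a policy class that contains the constant rules and has Littlestone dimension $L\le n$, we prove
$$
\text{minimax welfare regret}\ \asymp\ \sqrt{\frac Ln}+\frac{V_n(\mathcal E)}{n}.
$$
Here $V_n(\mathcal E)$ is the minimax regret of forecasting $n$ binary decisions against $\mathcal E$ under squared loss. Welfare is conditional on the realized history and averaged over dates. The result covers both a rule selected at the end of the sample and recommendations issued in real time.

The equivalence holds class by class, with no convexity, smoothness or entropy condition on $\mathcal E$. A forecaster with regret $V_n$ estimates the propensity score with root mean squared error at most $\sqrt{V_n/n}$, and this is the quantity that a plug-in bound inherits. We attain its square, although no outcome regression can be learned. Conversely, no procedure has worst-case regret below $V_n/(6n)$. The converse is the main step: it turns any difficulty in forecasting the policy maker into confounding of the same order.

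Two extensions follow. If the outside forecast is dropped and $\mathcal E$ contains the constant propensities, then $L<\infty$ and $V_n=o(n)$ remain necessary and sufficient for uniform consistency. In particular, consistent choice is impossible under a three-parameter threshold model of past policy. For a choice between two multi-period plans, the same complexity $V$ bounds the regret, evaluated at a sample size that shrinks geometrically with the horizon.

We use the potential outcome time series of Angrist, Jordà and Kuersteiner (2018) and Bojinov and Shephard (2019). Debiased estimators for time series (Ballinari and Wehrli, 2024; Yu et al., 2026) work with estimable outcome regressions. Lee and Ma (2024) learn outcome regressions online when propensities are known, and Gabbianelli, Papini and Neu (2022) allow adversarial rewards under a fixed behavior policy.

With independent data, it is known that one nuisance function can carry most of the burden. See Hirshberg and Wager (2021) for balancing and Kim et al. (2022) for calibration against a class of propensity scores. For the partially linear model, Gu et al. (2026) obtain the squared stochastic error of a single learner, and Hu and Simchi-Levi (2026) characterize the risk with two learners. Their lower bounds range over all learners with given error budgets. Ours holds for each class.

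The upper bound adapts defensive forecasting (Vovk, Takemura and Shafer, 2005), which builds on Foster and Vohra (1998). Garg et al. (2024) give a related reduction from calibration to online regression. Rakhlin and Sridharan (2014) bound $V_n$ in terms of entropy. The term $\sqrt{L/n}$ is the online classification rate of Ben-David, Pál and Shalev-Shwartz (2009) and Alon et al. (2021).

Section 2 gives the model and a discrete example. Section 3 presents the procedure and the main theorem, and Section 4 gives the extensions. Proofs are in the Appendix.

## 2 Model and illustrative example

### 2.1 Notation, timing, and welfare

Fix $\kappa\in(0,1/2)$. Throughout, $C$ denotes constants that depend only on $\kappa$, and $c$ denotes positive absolute constants.

At the start of period $t=1,\dots,n$, covariates $X_t\in\mathcal X$ and an outside forecast $P_t\in[\kappa,1-\kappa]$ are observed. A treatment $W_t\in\{0,1\}$ and an outcome $Y_t$ follow. The covariates may include the date and any number of lags. To avoid measurability questions we take $\mathcal X$ countable, for instance a set of rational vectors. Let
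$$\mathcal F_{t-1}=\sigma(X_{1:t},P_{1:t},W_{1:t-1},Y_{1:t-1}).$$
Write $Y_t(w)=Y_t(W_{1:t-1},w)$ for the potential outcomes along the realized past, so that $Y_t=Y_t(W_t)$. The propensity score is $e_t=\Pr(W_t=1\mid\mathcal F_{t-1})$.

**Assumption 2.1** (Bounded outcomes). $|Y_t(w)|\le1$ for all $t$ and $w$.

**Assumption 2.2** (Sequential unconfoundedness). $Y_t(w)\perp W_t\mid\mathcal F_{t-1}$ for all $t$ and $w$.

**Assumption 2.3** (Propensity model with overlap). For a known nonempty class $\mathcal E$ of functions $\mathcal X\to[\kappa,1-\kappa]$, one of the following holds:

(i) there is $e\in\mathcal E$ with $e_t=e(X_t)$ for all $t$;

(ii) $e_t=P_t$ for all $t$.

The planner does not know which alternative holds. In a monetary application, $\mathcal E$ could be a family of reaction functions and $P_t$ a probability implied by futures prices. Let $\mathcal P^+(\mathcal E)$ be the set of all processes satisfying these assumptions, and $\mathcal P(\mathcal E)$ the subset satisfying (i).

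Put $\tau_t=\mathsf E[Y_t(1)-Y_t(0)\mid\mathcal F_{t-1}]$. Treating with probability $d$ at date $t$ gives conditional welfare
$$\mathcal W_t(d)=\mathsf E[Y_t(0)\mid\mathcal F_{t-1}]+d\,\tau_t.$$
Let $\mathcal G$ be a class of rules $g:\mathcal X\to\{0,1\}$. We assume throughout that it contains $g\equiv0$ and $g\equiv1$. Define $\bar{\mathcal W}(g)=n^{-1}\sum_t\mathcal W_t(g(X_t))$. The regret of decisions $D_1,\dots,D_n\in[0,1]$ is
$$
\sup_{g\in\mathcal G}\bar{\mathcal W}(g)-\frac1n\sum_t\mathcal W_t(D_t)=\sup_{g\in\mathcal G}\frac1n\sum_t\tau_t\{g(X_t)-D_t\}. \tag{1}
$$

We consider two problems.

- In the *retrospective* problem, the planner selects $\hat g\in\mathcal G$ from the whole sample, and $D_t=\hat g(X_t)$.
- In the *real-time* problem, $D_t$ must be $\mathcal F_{t-1}$-measurable. It is a recommendation evaluated at the realized history, while the incumbent continues to set $W_t$.

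In either problem, $R_n^+$ denotes the minimax expected regret over $\mathcal P^+(\mathcal E)$, and $R_n$ the same quantity over $\mathcal P(\mathcal E)$.

**Remark 2.1** (Choice at the next date). Let $\mathcal W^*$ be a welfare criterion for date $n+1$, maximized over $\mathcal G$ by $g^*$. An invariance condition of the type used by KWX is
$$\mathcal W^*(g^*)-\mathcal W^*(g)\le c_0\{\bar{\mathcal W}(g^*)-\bar{\mathcal W}(g)\}\quad\text{for all }g\in\mathcal G.$$
Under it, regret at date $n+1$ is at most $c_0$ times retrospective regret. When $\mathcal G$ consists of the two constant rules, our lower bounds carry over as well, because setting $\tau_{n+1}=n^{-1}\sum_t\tau_t$ satisfies the condition with $c_0=1$. None of the theorems below assumes invariance.

### 2.2 An illustrative model with a discrete covariate

Let $\mathcal X=\{1,\dots,k\}$, let $\mathcal E$ contain all functions into $[\kappa,1-\kappa]$, and let $\mathcal G$ consist of the two constant rules. Let $\hat Y_t(w)$ be the outcome at the latest date $s<t$ with $X_s=X_t$ and $W_s=w$, or zero if there is no such date. Choose treatment when $\sum_t\{\hat Y_t(1)-\hat Y_t(0)\}>0$.

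**Proposition 2.1.** *Over $\mathcal P(\mathcal E)$, this rule has expected retrospective regret at most $C(n^{-1/2}+k/n)$.*

To prove this, note that
$$
\hat Y_t(1)+\frac{W_t\{Y_t-\hat Y_t(1)\}}{e(X_t)}-\mathcal W_t(1)
$$
is a bounded martingale difference sequence (MDS). Within each cell $e(X_t)$ is constant, so the middle terms telescope. Their total is at most $k/\kappa$ in absolute value. Hence $\mathsf E|\sum_t\{\hat Y_t(1)-\mathcal W_t(1)\}|\le C(\sqrt n+k)$. The same holds for $w=0$, and the proposition follows.

The imputation $\hat Y_t(1)$ may be a poor forecast at every date. What matters is that its errors cancel under every candidate propensity weight. Section 3 constructs a correction with this property for any class.

The source of the cost $k/n$ can be seen in a cell that is visited once. Take $\kappa\le1/3$. In one economy, a fair coin $B$ sets the cell's propensity to $(1+B)/3$, and $Y=B$ regardless of treatment. In another, the propensity is $1/2$, and treatment raises $\Pr(Y=1)$ from $1/3$ to $2/3$. The law of $(W,Y)$ is the same in both. Our lower bound builds such a pair of economies from any class.

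## 3 General propensity models

### 3.1 Setting

A *forecaster* announces $p_t\in[0,1]$ after seeing $x_{1:t}$ and $w_{1:t-1}$. Define
$$
V_n=V_n(\mathcal E)=\inf_{\text{forecasters}}\ \sup_{x_{1:n}\in\mathcal X^n,\ w_{1:n}\in\{0,1\}^n,\ e\in\mathcal E}\ \sum_{t=1}^n\big[(w_t-p_t)^2-(w_t-e(x_t))^2\big],
$$
and put $r_n=V_n+2$. This quantity involves no outcomes and no causal assumptions.

The *Littlestone dimension* $L$ of $\mathcal G$ is the supremum of the depths of complete binary trees, with nodes labeled by points of $\mathcal X$, in which every path is realized by some $g\in\mathcal G$. A rule realizes a path if its value at each node gives the direction taken there. We have $1\le L\le\log_2|\mathcal G|$.

Call a sequence $(e_t)$ *admissible* if it equals $(P_t)$, or equals $(e(X_t))$ for some $e\in\mathcal E$.

### 3.2 Calibrated T-EWM

The procedure rests on a deterministic lemma.

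**Lemma 3.1** (Calibration). *Fix integers $m,J\ge1$. In round $t$ the planner sees $X_t$, $P_t$, a number $q_t\in[\kappa,1-\kappa]$ and weights $f_{1t},\dots,f_{Jt}\in[0,1]$. She chooses $a_t\in\{-1,0,1\}$ and then sees $z_t\in[-1,1]$. She has a strategy such that, for any number of rounds, all inputs, every admissible $(e_t)$ and every $i\le J$,*
$$
\kappa\Big|\sum_t f_{it}u_t\delta_t\Big|\le\frac12\sum_t|u_t|\delta_t^2+r_m\Big(1+\frac1m\sum_t|u_t|\Big)+2\log(2J+1), \tag{2}
$$
$$
\sum_t|a_t|\le3\sum_t|z_t|+8\log(2J+1), \tag{3}
$$
*where $u_t=z_t-a_t$ and $\delta_t=e_t-q_t$.*

Appendix A.2 constructs the strategy. Write the inverse propensity weighted score as
$$\Gamma_t(p)=Y_t\Big(\frac{W_t}{p}-\frac{1-W_t}{1-p}\Big).$$
For $L\le n$, calibrated T-EWM proceeds as follows at each date.

1. Forecast $W_t$ by a forecaster whose regret against admissible sequences is at most $r_n$. Clip the forecast to $[\kappa,1-\kappa]$ and call it $q_t$.
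2. Obtain $a_t$ from Lemma 3.1, with $m=n$ and $z_t=-\kappa^2\Gamma_t'(q_t)$. The weights $f_{it}$ represent the rules in $\mathcal G$ and the real-time recommendation, as specified in Appendix A.3.
3. Form the score
$$\hat\Gamma_t=\Gamma_t(q_t)-\kappa^{-2}a_t(W_t-q_t).$$

The retrospective rule maximizes $\sum_t\hat\Gamma_tg(X_t)$ over $\mathcal G$. The real-time rule applies the online classifier of Lemma A.2 to past scores. The correction in step 3 turns the first-order bias into the sum controlled by (2).

### 3.3 Regret bound

**Theorem 3.1.** *Under Assumptions 2.1 to 2.3, for every $\mathcal E$, every $\mathcal G$ containing the constant rules, and every $n\ge2$, both the retrospective and the real-time problem satisfy*
$$
\max\left\{\frac{V_n}{6n},\ c\sqrt{\frac{L\wedge n}{n}}\right\}\ \le\ R_n^+\ \le\ C\left(\sqrt{\frac{L\wedge n}{n}}+\frac{V_n}{n}\right).
$$
*For $L\le n$, calibrated T-EWM attains the upper bound.*

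Appendices A.3 and A.4 prove the two bounds.

For fixed finite $L$, the rate $n^{-1/2}$ is therefore attainable over $\mathcal P^+(\mathcal E)$ if and only if $V_n=O(\sqrt n)$. The table gives some instances for fixed $L$, with constants depending on the fixed parameters. Appendix A.7 verifies the entries.

| Class $\mathcal E$ | $V_n$ | $R_n^+$ |
|---|---|---|
| $K$ candidate functions | $\le2\log K$ | $\lesssim n^{-1/2}+(\log K)/n$ |
| All functions on $k\le n$ cells | $\asymp k\log(2n/k)$ | $\asymp n^{-1/2}+(k/n)\log(2n/k)$ |
| Hölder smoothness $s>d/2$ in dimension $d$ | $\lesssim n^{d/(2s+d)}$ | $\asymp n^{-1/2}$ |
| Hölder smoothness $s<d/2$ in dimension $d$ | $\asymp n^{1-s/d}$ | $\asymp n^{-s/d}$ |

**Remark 3.1** (The hard economies). The bound $V_n/(6n)$ does not rely on effects that change sign. In one family of economies, treatment is weakly harmful at every date. In another economy it is weakly beneficial at every date, and its data have exactly the law of a mixture over the first family.

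The difficulty is that $V_n$ is defined by arbitrary binary sequences, while actual treatments must be drawn from $e$ and so reveal information about it. We show that this revelation lowers the remaining forecasting regret by at most half the mutual information. We then recover that loss as additional confounding.

**Remark 3.2** (Average effects). The minimax mean absolute error for estimating $\bar\tau=n^{-1}\sum_t\tau_t$ over $\mathcal P^+(\mathcal E)$ also has exact order $n^{-1/2}+V_n/n$. Take $\mathcal G$ to be the two constant rules. Equations (A.2) and (A.3) give the upper bound for $n^{-1}\sum_t\hat\Gamma_t$. The lower bound follows because acting on the sign of an estimate has regret at most its absolute error.

## 4 Extensions and Discussion

### 4.1 Choice without an outside forecast

Theorem 3.1 does not hold verbatim for $R_n$. With about $n^{3/4}$ cells, Proposition 2.1 improves on $R_n^+$ by a logarithmic factor. The boundary of consistency, however, is unchanged whenever the model nests simple randomization.

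The sequence $V_n$ is subadditive, so $\theta=\lim_nV_n/n=\inf_nV_n/n$ exists.

**Theorem 4.1.** *Suppose that $\mathcal E$ contains every constant in $(\kappa,1-\kappa)$ and that $\mathcal G$ contains the constant rules. Under Assumptions 2.1, 2.2 and 2.3(i), both problems satisfy $R_n\ge\theta/27$ for every $n$. Moreover, $R_n\to0$ if and only if $\theta=0$ and $L<\infty$.*

The proof is in Appendix A.5.

**Example 1** (A threshold reaction function). On the rationals in $[0,1]$, let
$$e(x)=a+(b-a)\mathbf 1(x>\vartheta),\qquad a,b\in[\kappa,1-\kappa],\quad\vartheta\in[0,1].$$
Let the $w_t$ be fair coins, and choose the $x_t$ by bisection so that some threshold separates the zeros from the ones. Every forecaster has expected loss at least $1/4$ per round, while some $e$ has loss $\kappa^2$ per round. Thus $\theta\ge1/4-\kappa^2>0$.

No procedure can choose between always treating and never treating with uniformly vanishing regret, although the model has three parameters and the threshold class has VC dimension one.

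### 4.2 Multi-period welfare

Divide $n=NH$ dates into $N$ consecutive windows of length $H$, and write $(b,j)$ for date $j$ of window $b$. A *plan* $g$ prescribes an action $g_t\in\{0,1\}$ as a known function of the history in $\mathcal F_{t-1}$. Put $\lambda_t=\Pr(W_t=g_t\mid\mathcal F_{t-1})$ and
$$
\Omega_{b,h}=\prod_{j\le h}\frac{\mathbf 1(W_{b,j}=g_{b,j})}{\lambda_{b,j}},\qquad
\mu_h(g)=\frac1N\sum_{b=1}^N\mathsf E\big[\Omega_{b,h}Y_{b,h}\mid\mathcal F_{(b-1)H}\big].
$$
When unconfoundedness extends to future potential outcomes and covariates, each summand is the mean outcome at date $h$ of the window if the plan is followed from its start (Robins, 1986). It includes all feedback through intermediate variables.

For given weights $\beta_h\ge0$, define welfare as $\sum_{h\le H}\beta_h\mu_h(g)$. The planner chooses between two plans after seeing the sample. Her regret is the welfare shortfall from the better plan. For real $M>0$, put
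$$\rho(M)=\lceil M\rceil^{-1/2}+V_{\lceil M\rceil}/\lceil M\rceil.$$

**Theorem 4.2.** *Let Assumptions 2.1 to 2.3 hold.*

*(i) For every $\mathcal E$, every plan $g$ and every $h\le H$, there is an estimator satisfying, uniformly over $\mathcal P^+(\mathcal E)$,*
$$\mathsf E|\hat\mu_h(g)-\mu_h(g)|\le Ch^5\rho(N\kappa^{h-1}).$$
*Hence the minimax regret of choosing between any two plans is at most*
$$CH^6\max_{h\le H}\beta_h\,\rho(N\kappa^{h-1}).$$

*(ii) Suppose that $|\mathcal X|\ge2$ and that some $x^\circ$ satisfies $e(x^\circ)=\kappa$ for all $e\in\mathcal E$. For the plans "always treat" and "treat only at $x^\circ$", the minimax regret over $\mathcal P^+(\mathcal E)$ is at least*
$$c\max_{h\le H}\beta_h\,\rho(N\kappa^{h-1}).$$

The proof is in Appendix A.6. Any class can be given a point $x^\circ$ without changing $V_n$.

Up to the polynomial factor, an outcome $h$ periods into the plan is as hard to evaluate as a one-period outcome observed on $N\kappa^{h-1}$ dates. For discounted welfare, take $\beta_h=\beta^{h-1}$ with $\beta\in(0,1)$, and $H=1+\lceil\log n/\log(1/\beta)\rceil$, discarding any incomplete window. Suppose that $\rho(M)\asymp M^{-\gamma}$ for $M\ge1$, with $0<\gamma\le1/2$. In the setting of (ii), the minimax regret is then
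$$n^{-\min\{\gamma,\ \log\beta/\log\kappa\}}$$
up to powers of $\log n$. For a sufficiently patient planner, the exponent is set by overlap and discounting alone.

## 5 Conclusion

In the model of Section 2, with its outside forecast and unrestricted dynamics, ignorance of the propensity score contributes a term of order $V_n/n$ to minimax regret. Choosing a policy and forecasting the past policy maker are thus linked for every propensity class.

The procedures need not be computationally efficient, and the dependence on $\kappa$ and the power of $H$ have not been optimized. The exact rate for every class without an outside forecast remains open.

## Appendix A: Proofs

### A.1 Preliminary lemmas

For independent uniform signs $\epsilon_t$, define
$$\mathfrak R_n=\sup_x\mathsf E\sup_{g\in\mathcal G}\sum_{t=1}^n\epsilon_t\,g(x_t(\epsilon_{1:t-1})),$$
where the outer supremum is over $\mathcal X$-valued trees. We use three known facts.

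- **(F1)** Exponential weighting of $K$ forecasts in $[0,1]$ has squared-loss regret at most $2\log K$ at all times (Cesa-Bianchi and Lugosi, 2006, Chapter 3).
- **(F2)** $\mathfrak R_n\asymp\sqrt{n(L\wedge n)}$, with absolute constants (Ben-David et al., 2009; Alon et al., 2021).
- **(F3)** If $L\le n$, there is a family of at most $(3n/L)^L$ experts, each mapping $x_{1:t}$ to $\{0,1\}$, such that on every sequence $x_{1:n}$ each $g\in\mathcal G$ agrees throughout with some expert (Ben-David et al., 2009).

A forecaster with regret at most $r$ at horizon $m$ also has regret at most $r$ at all earlier times. Indeed, the one-round regret against $e$ has mean $(p-e(x))^2\ge0$ when $w\sim\mathrm{Bernoulli}(e(x))$. Any prefix can therefore be extended without reducing its regret. So $V_m$ is nondecreasing and $0\le V_m\le m$. Restarting the forecaster shows that $V_m$ is subadditive.

Combining a nearly optimal forecaster with $P_t$ by (F1) gives a *base forecaster*. Its regret against every admissible sequence is at most $r_m$ at all times up to $m$.

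**Lemma A.1** (Weighted forecasting). *Fix $m$. Suppose that a weight $\omega_t\in[0,1]$ and a label $y_t\in[0,1]$ are revealed after each forecast. There is a deterministic forecaster $p_t\in[0,1]$ such that, for all inputs and every admissible $(e_t)$,*
$$\sum_t\omega_t\big[(y_t-p_t)^2-(y_t-e_t)^2\big]\le r_m\Big(1+\frac1m\sum_t\omega_t\Big).$$

*Proof.* Fix the input sequence. Independently across rounds, pass round $t$ to the base forecaster with probability $\omega_t$, using an independent Bernoulli$(y_t)$ label. Restart it after every $m$ passed rounds. If $Z$ rounds are passed, the regret on them is at most $r_m(1+Z/m)$.

Let $\tilde p_t$ be the forecast it would make in round $t$. This is independent of the coins of round $t$. The loss difference is affine in the label, so taking expectations gives the claimed bound with $\mathsf E(y_t-\tilde p_t)^2$ in place of $(y_t-p_t)^2$. Set $p_t=\mathsf E\tilde p_t$ and apply Jensen's inequality. This $p_t$ depends only on earlier inputs and on $(X_t,P_t)$. ∎

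The next lemma is an instance of the relaxation method of Rakhlin, Shamir and Sridharan (2012).

**Lemma A.2.** *There are functions $d_t(x_{1:t},y_{1:t-1})\in[0,1]$ such that $\sum_{t\le n}y_t\{g(x_t)-d_t\}\le\mathfrak R_n$ for all $g\in\mathcal G$, all $x_{1:n}$ and all $y\in[-1,1]^n$.*

*Proof.* Define
$$\Psi_t=\sup\mathsf E\sup_g\Big[\sum_{s\le t}y_sg(x_s)+\sum_{s>t}\epsilon_sg(x_s)\Big],$$
with the outer supremum over trees for the remaining rounds. As a function of $y_t$, $\Psi_t$ is convex, nondecreasing and 1-Lipschitz. Put $d_t=\{\Psi_t(1)-\Psi_t(-1)\}/2\in[0,1]$. Then
$$\Psi_t(y_t)-y_td_t\le\tfrac12\{\Psi_t(1)+\Psi_t(-1)\}\le\Psi_{t-1}.$$
Sum over $t$ and use $\Psi_0=\mathfrak R_n$. ∎

If $(\xi_t)$ is an MDS with $|\xi_t|\le K$, apply the lemma to $y_t=\xi_t/K$. Since $\mathsf E\,\xi_td_t=0$,
$$\mathsf E\sup_{g}\sum_t\xi_tg(X_t)\le K\mathfrak R_n. \tag{A.1}$$

### A.2 Proof of Lemma 3.1

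For each $i\le J$ and $\sigma=\pm1$, run a copy of Lemma A.1 with weight $f_{it}|u_t|/2$ and label $q_t+\kappa\sigma\,\mathrm{sign}(u_t)\in[0,1]$. Let $s_t^{i\sigma}\in[-1,1]$ be its forecast minus $q_t$. This number is available before $a_t$ is chosen. Expanding the squares in Lemma A.1 gives
$$
\kappa\sigma\sum_tf_{it}u_t\delta_t\le r_m\Big(1+\frac1m\sum_t|u_t|\Big)+\frac12\sum_t|u_t|\delta_t^2+G^{i\sigma},
$$
where
$$G^{i\sigma}=\sum_t\Big[\kappa\sigma f_{it}u_ts_t^{i\sigma}-\tfrac12f_{it}|u_t|(s_t^{i\sigma})^2\Big].$$

Define $2J+1$ positive capital processes, each starting at one:
$$
K_t^{i\sigma}=K_{t-1}^{i\sigma}\big(1+\tfrac12\kappa\sigma f_{it}s_t^{i\sigma}u_t\big),\qquad K_t^0=K_{t-1}^0\big(1-\tfrac14\zeta_tu_t\big).
$$
Let $S_t=\frac\kappa2\sum_{i,\sigma}K_{t-1}^{i\sigma}\sigma f_{it}s_t^{i\sigma}$. Total capital changes in round $t$ by $u_t(S_t-K^0_{t-1}\zeta_t/4)$. Choose $a_t$ and $\zeta_t\in[-1,1]$ as follows.

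- If $|S_t|\le K^0_{t-1}/4$, set $a_t=0$ and $\zeta_t=4S_t/K^0_{t-1}$. The change is zero.
- Otherwise set $a_t=\zeta_t=\mathrm{sign}(S_t)$. The second factor then has the sign of $S_t$, while $u_tS_t\le0$. The change is nonpositive.

Every capital therefore stays at most $2J+1$.

Now use $\log(1+v)\ge v-v^2$ for $|v|\le1/2$, together with $u_t^2\le2|u_t|$. For the final capitals this gives $\log K^{i\sigma}\ge G^{i\sigma}/2$, which proves (2). Since $-\zeta_tu_t\ge|a_t|-|z_t|$, it also gives
$$\log K^0\ge\sum_t\Big[\frac{|a_t|-|z_t|}4-\frac{|a_t|+|z_t|}8\Big],$$
which proves (3). ∎

### A.3 Proof of the upper bound in Theorem 3.1

Regret is at most 2, so assume $L\le n$. Let $D_t$ be the rule of Lemma A.2 applied to $y_t=\kappa^2\hat\Gamma_t/2\in[-1,1]$. It depends only on $X_{1:t}$ and earlier scores. In Lemma 3.1, take the weights $f_{it}$ to be the experts of (F3) together with $D_t$. Then
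$$\log(2J+1)\le CL\log(3n/L)\le C\sqrt{Ln}.$$

The expected regret of the base forecaster against the true $(e_t)$ equals the expected sum of its squared errors. Clipping reduces those errors, so $\mathsf E\sum_t\delta_t^2\le r_n$.

On $[\kappa,1-\kappa]$ we have $|\Gamma_t'|\le\kappa^{-2}$ and $|\Gamma_t''|\le2\kappa^{-3}$. Taylor's theorem at $q_t$ gives
$$
\hat\Gamma_t=\tau_t+\xi_t+\iota_t,\qquad|\iota_t-\kappa^{-2}u_t\delta_t|\le\kappa^{-3}\delta_t^2, \tag{A.2}
$$
where
$$\xi_t=\Gamma_t(e_t)-\tau_t-\kappa^{-2}a_t(W_t-e_t).$$
By Assumption 2.2, and because $a_t$ is $\mathcal F_{t-1}$-measurable, $(\xi_t)$ is an MDS. It is bounded by $2\kappa^{-2}$. Inequality (2) with $m=n$ yields
$$
\mathsf E\max_{i\le J}\Big|\sum_tf_{it}\iota_t\Big|\le C\big(r_n+\sqrt{Ln}\big). \tag{A.3}
$$

By (F3), each sequence $(g(X_t))_t$ coincides with one of the sequences $(f_{it})_t$. Combining (A.1), (A.3) and (F2), for either sign,
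$$\mathsf E\sup_g\ \pm\sum_t(\hat\Gamma_t-\tau_t)g(X_t)\le C\big(r_n+\sqrt{Ln}\big).$$
Because $\hat g$ maximizes $\sum_t\hat\Gamma_tg(X_t)$, $n$ times its regret is at most the sum of these two suprema.

For the real-time rule, write
$$\sum_t\tau_t\{g(X_t)-D_t\}=\sum_t\hat\Gamma_t\{g(X_t)-D_t\}+\sum_t(\tau_t-\hat\Gamma_t)g(X_t)+\sum_t(\xi_t+\iota_t)D_t.$$
The first term is at most $2\kappa^{-2}\mathfrak R_n$ by Lemma A.2. The second has just been bounded. In the third, $\mathsf E\,\xi_tD_t=0$ and (A.3) applies. Finally, $r_n\le V_n+2\sqrt{Ln}$. ∎

### A.4 Proof of the lower bound in Theorem 3.1

Step 1 uses the minimax duality of Abernethy et al. (2009). Step 2 uses a recursion on posteriors in the manner of Aumann and Maschler (1995). It also combines Pinsker's inequality with the chain rule, as in Russo and Van Roy (2016). Fix $\varepsilon>0$.

**Step 1: a Bayesian form of $V_n$.** Let $\pi$ be a finitely supported prior on $\mathcal E$. An *$m$-step scheme* draws $e\sim\pi$ and then bits $B_1,\dots,B_m$. The conditional law of $B_t$ is any function of $(e,B_{1:t-1})$, and the point $x_t$ is a function of $B_{1:t-1}$. The value of the scheme is
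$$\mathsf E\sum_{t\le m}\big[(B_t-b_t)^2-(B_t-e(x_t))^2\big],\qquad b_t=\mathsf E[B_t\mid B_{1:t-1}].$$
Let $\Phi_m(\pi)$ be the supremum of these values, with $\Phi_0=0$. We claim that
$$\Phi_n(\pi_0)\ge V_n-\varepsilon\quad\text{for some finitely supported }\pi_0. \tag{A.4}$$

Define functions of the history by $Q_n=-\inf_e\sum_t(w_t-e(x_t))^2$ and
$$Q_{t-1}=\sup_{x_t}\min_{p\in[0,1]}\max_{w_t}\big[(w_t-p)^2+Q_t\big].$$
Playing the minimizers shows that $V_n\le Q_0$. By the minimax theorem, the inner min–max equals
$$\max_{b\in[0,1]}\ \mathsf E_{w_t\sim\mathrm{Bernoulli}(b)}\big[(w_t-b)^2+Q_t\big].$$
At each node, choose a nearly optimal $x_t$ and a maximizing $b$. This defines a law for $B_{1:n}$. For each of the finitely many paths, choose an $e$ that nearly attains the infimum in $Q_n$. The resulting joint law of $(e,B_{1:n})$ can be sampled by drawing $e$ first and then the bits in order. It is a scheme, and its value is at least $Q_0-\varepsilon$ if the approximations are fine enough. This proves (A.4).

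**Step 2: two inequalities.** Write $\pi|S$ for the posterior given a signal $S$. The first term in the value of a scheme is
$$\mathsf E\big[2(B-b)(e(x)-b)-(e(x)-b)^2\big]\le2\,\mathrm{Cov}(B,e(x)).$$
Given $B$, the remainder is a scheme for $\pi|B$. Therefore
$$\Phi_m(\pi)\le\sup_{x,\ \mathrm{law}(B\mid e)}\Big\{2\,\mathrm{Cov}(B,e(x))+\mathsf E\,\Phi_{m-1}(\pi|B)\Big\}. \tag{A.5}$$
Replacing $B$ by $1-B$ leaves the second term unchanged, so the supremum may be restricted to nonnegative covariances.

Next, for every finite-valued signal $S$ about $e$,
$$\Phi_m(\pi)\le\mathsf E\,\Phi_m(\pi|S)+\tfrac12I(e;S), \tag{A.6}$$
where $I$ is mutual information. To prove this, take any scheme for $\pi$, and generate $S$ independently of the bits given $e$. Conditionally on $S$, it is a scheme for $\pi|S$, with forecasts $b_t^S=\mathsf E[B_t\mid B_{1:t-1},S]$. The original value exceeds the mean conditional value by
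$$
\sum_t\mathsf E(b_t^S-b_t)^2\le\frac12\sum_tI(S;B_t\mid B_{1:t-1})=\frac12I(S;B_{1:m})\le\frac12I(S;e).
$$
The three relations are Pinsker's inequality, the chain rule and data processing. Taking the supremum over schemes gives (A.6).

**Step 3: adding treatments.** Draw $e\sim\pi_0$. At date $t$, let $\pi_{t-1}$ be the current posterior. Choose $X_t$ and the law of $B_t$ given $e$ so that the supremum in (A.5) for $\Phi_{n-t+1}(\pi_{t-1})$ is attained within $\varepsilon/n$, with nonnegative covariance.

Given $e$ and the past, draw $B_t$ and two Bernoulli$(e(X_t))$ variables $W_t,W_t'$, all independently. Let $\pi_t$ be the posterior after all three are revealed. Using moments conditional on the past triples, with $e$ integrated out, define
$$P_t=\mathsf E_{t-1}e(X_t),\qquad v_t=\mathrm{Var}_{t-1}e(X_t),\qquad\gamma_t=\mathrm{Cov}_{t-1}(B_t,e(X_t)),$$
$$\Delta_t=2\gamma_t+\frac{v_t}{P_t(1-P_t)}\in[0,3/2].$$

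The three variables are conditionally independent given $e$, and relative entropy is bounded by chi-squared divergence. So, conditionally on the past,
$$I(e;W_t,W_t'\mid B_t)\le2I(e;W_t)\le\frac{2v_t}{P_t(1-P_t)}.$$
Apply (A.6) to the prior $\pi_{t-1}|B_t$ and the signal $(W_t,W_t')$, and average over $B_t$. With (A.5), this gives
$$\Phi_{n-t+1}(\pi_{t-1})\le\varepsilon/n+\Delta_t+\mathsf E_{t-1}\Phi_{n-t}(\pi_t).$$
Summing over $t$ and using (A.4),
$$\mathsf E\sum_t\Delta_t\ge V_n-2\varepsilon. \tag{A.7}$$

**Step 4: two explanations of the same data.** Put
$$U_t=W_t'+2P_t(1-P_t)B_t,\qquad Y_t=\frac{2U_t-\Delta_tW_t}{3}\in[-1,1].$$
Given the past and $W_t$, the outcome $Y_t$ determines $U_t$. In turn $U_t$ determines $(W_t',B_t)$, because $0<2P_t(1-P_t)<1$. Hence the observed history is equivalent to the history of triples, and $X_t,P_t,\Delta_t$ are functions of it.

We have $\mathrm{Cov}_{t-1}(U_t,W_t)=v_t+2P_t(1-P_t)\gamma_t$. Dividing by $P_t(1-P_t)$,
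$$\mathsf E_{t-1}[U_t\mid W_t=1]-\mathsf E_{t-1}[U_t\mid W_t=0]=\Delta_t. \tag{A.8}$$
Let $\mathbb Q$ be the resulting law of the data. Consider the following economies.

- *Economy $A_e$, for $e$ in the support of $\pi_0$.* Run the construction with $e$ fixed, and set $Y_t(w)=(2U_t-\Delta_tw)/3$. Here $U_t\perp W_t\mid\mathcal F_{t-1}$, Assumption 2.3(i) holds, and $\tau_t=-\Delta_t/3$. The $\pi_0$-mixture of the data laws is $\mathbb Q$.
- *Economy $B$.* Compute $X_t,P_t,\Delta_t$ from the observed history by the same formulas. For $w=0,1$, draw $U_t(w)$ from the $\mathbb Q$-law of $U_t$ given the past and $W_t=w$. Independently draw $W_t\sim\mathrm{Bernoulli}(P_t)$, and set $Y_t(w)=(2U_t(w)-\Delta_tw)/3$. Assumption 2.3(ii) holds, and the data have law $\mathbb Q$. By (A.8), $\tau_t=\Delta_t/3$.

All these economies belong to $\mathcal P^+(\mathcal E)$. Take any data-dependent decisions $D_t\in[0,1]$. Compare them with $g\equiv0$ in $A_e$ and with $g\equiv1$ in $B$. The $\pi_0$-average regret in $A_e$ plus the regret in $B$ is at least
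$$\frac1{3n}\mathsf E_{\mathbb Q}\sum_t\big[\Delta_tD_t+\Delta_t(1-D_t)\big]\ge\frac{V_n-2\varepsilon}{3n}.$$
Letting $\varepsilon\to0$ gives $R_n^+\ge V_n/(6n)$ in both problems.

**Step 5: the policy class.** Fix any $e\in\mathcal E$ and set $P_t=1/2$.

For the real-time problem, take a tree nearly attaining $\mathfrak R_n$. For a fixed sign sequence $\epsilon$, let $X_t=x_t(\epsilon_{1:t-1})$ and $Y_t(w)=(2w-1)\epsilon_t$, so that $\tau_t=2\epsilon_t$. Under a uniform prior on $\epsilon$, $D_t$ is independent of $\epsilon_t$. The minimax regret is therefore at least $2\mathfrak R_n/n$.

For the retrospective problem, put $m=\lfloor n/2\rfloor$ and take a tree nearly attaining $\mathfrak R_m$. Use $x_j(\epsilon_{1:j-1})$ at dates $2j-1$ and $2j$, with
$$Y_{2j-1}(w)=(2w-1)\epsilon_j,\qquad Y_{2j}(w)=-(2w-1)\epsilon_j/2.$$
Any remaining date has a fixed covariate and zero outcomes. If the signs are fixed parameters, the two effects in pair $j$ sum to $\epsilon_j$. If $\epsilon_j$ is instead a fresh coin at date $2j-1$, they sum to $-\epsilon_j$.

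The uniform mixture of the first economies has the same data law as the second. With $S(g)=\sum_j\epsilon_jg(x_j)$, the two expected regrets sum to $n^{-1}\mathsf E[\sup_gS(g)-\inf_gS(g)]$. Since $g\equiv0$ gives $S=0$, the minimax regret is at least $\mathfrak R_m/(2n)$.

Now apply (F2). This step uses only $\mathcal P(\mathcal E)$, so it bounds $R_n$ as well. ∎

### A.5 Proof of Theorem 4.1

Sufficiency follows from $R_n\le R_n^+$ and Theorem 3.1. Step 5 above shows that $L<\infty$ is necessary. It remains to prove $R_n\ge\theta/27$ when $\theta>0$.

Call a tree *$(\alpha,\eta)$-shattered* if each node carries a point $x$ and numbers $s^0,s^1$ with $s^1-s^0\ge\alpha$, and the following holds. For every path, some $e\in\mathcal E$ satisfies $|e(x)-s^B|\le\eta$ at each node on the path, where $B\in\{0,1\}$ is the direction taken there. Let $d$ be the supremum of the depths of such trees.

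We use the sequential covering bound of Jia, Polyanskiy and Rakhlin (2025, Section 3.2). For any $\mathcal X$-valued tree of depth $N$, there is a set of at most $(6N/\eta)^d$ real-valued trees with this property: for every path and every $e\in\mathcal E$, one of them is within $\alpha+\eta$ of $e$ along the whole path.

Apply this to the tree of any $N$-step scheme, and clip the covering trees to $[0,1]$. The conditional means $b_t$ have no larger expected loss than exponential weighting of those trees. By (F1) and (A.4),
$$\theta N\le V_N\le2N(\alpha+\eta)+2d\log(6N/\eta).$$
Take $\alpha=\theta/3$ and $0<\eta<\min\{\alpha/3,\kappa\}$. Letting $N\to\infty$ forces $d=\infty$.

Color each node of a shattered tree by a multiple $\bar e$ of $\alpha/3$ in $[s^0+\alpha/3,\ s^1-\alpha/3]$. Every color lies in $(\kappa,1-\kappa)$, so there are at most $3/\alpha$ colors.

For each color, consider the greatest depth of an embedded complete binary subtree of that color. These depths sum to at least the depth of the tree. To see this by induction, take the child subtree in which the root's color has the smaller such depth. In the whole tree, that depth is larger by at least one, and no other depth is smaller. As $d=\infty$, there is a shattered tree of depth $n$ with a single color $\bar e$.

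Draw a path $B_{1:n}$ in this tree, choosing the branch probabilities so that $\mathsf E_{t-1}s_t^{B_t}=\bar e$. Let $X_t$ follow the path and set $P_t=1/2$. Given the path, draw the $W_t\sim\mathrm{Bernoulli}(s_t^{B_t})$ independently. Then
$$
\Delta_t:=\mathsf E_{t-1}[B_t\mid W_t=1]-\mathsf E_{t-1}[B_t\mid W_t=0]=\frac{(\bar e-s_t^0)(s_t^1-\bar e)}{(s_t^1-s_t^0)\,\bar e(1-\bar e)}\ge\frac{2\alpha}3.
$$
Set $Y_t=(2B_t-\Delta_tW_t)/3$, and call the data law $\mathbb Q$.

Construct economy $B$ as in Step 4, with $U_t=B_t$ and the constant propensity $\bar e\in\mathcal E$. It generates $\mathbb Q$ and has $\tau_t=\Delta_t/3$.

For each fixed path, construct another economy. Its propensity is the member of $\mathcal E$ realizing the path, and $Y_t(w)=(2B_t-\Delta_tw)/3$, so that $\tau_t=-\Delta_t/3$. The mixture of these economies is within $n\eta$ of $\mathbb Q$ in total variation.

As in Step 4, the two regrets sum to at least $2\alpha/9-n\eta$. Letting $\eta\to0$ gives $R_n\ge\alpha/9=\theta/27$. ∎

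### A.6 Proof of Theorem 4.2

**Part (i).** Put $M=N\kappa^{h-1}$, $m=\lceil M\rceil$, $\rho=\rho(M)$ and $\Lambda=\kappa^{-h-1}$. Since $|\mu_h|\le1$, the zero estimator suffices unless $h^2\rho$ is below a small constant depending on $\kappa$. Assume that it is. Then $M>1$, and
$$\Lambda/N\le C/m,\qquad r_m/m\le2\rho.$$
We suppress the window index and write $\langle Z\rangle=N^{-1}\sum_b\mathsf EZ_b$.

*Construction.* Given a pilot estimate $q_j\in[\kappa,1-\kappa]$ of $e_j$, let $\hat\lambda_j$ and $\hat\Omega_j$ be the corresponding versions of $\lambda_j$ and $\Omega_j$. Set $\hat\Omega_0=\Omega_0=1$. Define
$$\delta_j=e_j-q_j,\qquad\nu_j=\frac{(2g_j-1)\delta_j}{\hat\lambda_j},\qquad z_j=\frac{(2g_j-1)Y_h\hat\Omega_h}{\Lambda\hat\lambda_j}\in[-1,1].$$
Then $\lambda_j/\hat\lambda_j=1+\nu_j$.

For each position $j\le h$, run two algorithms across the windows.

- Lemma 3.1, with $J=1$ and $f\equiv1$, supplies $a_j$. Its input $z_j$ is known by the end of the window. Put $A_j=\Lambda|a_j|$.
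- Lemma A.1, with label $W_j$ and weight $(\hat\Omega_{j-1}+A_j)/(2\Lambda)\in[0,1]$, supplies $q_j$ after clipping.

Within a period, $q_j$ is computed first, then $a_j$, and then the weight. All three are known before $W_j$. The estimator is
$$\hat\mu_h=\frac1N\sum_b\Big[Y_h\hat\Omega_h-\Lambda\sum_{j\le h}a_j(W_j-q_j)\Big].$$

*Control of the estimated weights.* Let $S=\max_{0\le j\le h}\langle\hat\Omega_j\rangle\in[1,\Lambda]$. By (3), $\langle A_j\rangle\le CS$. Taking expectations in Lemma A.1 then gives
$$\langle(\hat\Omega_{j-1}+A_j)\delta_j^2\rangle\le C\rho S. \tag{A.9}$$
The conditional mean of $\hat\Omega_i$, just before $W_i$ is drawn, is
$$\hat\Omega_{i-1}(1+\nu_i)\le(1+1/h)\hat\Omega_{i-1}+Ch\,\hat\Omega_{i-1}\delta_i^2.$$
Let $\phi\in[0,1]$ be known before $W_j$. Iterating the last inequality and using (A.9),
$$\langle\hat\Omega_k\phi\rangle\le3\langle\hat\Omega_{j-1}\phi\rangle+Ch^2\rho S\qquad(j-1\le k\le h).$$
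With $j=1$ and $\phi=1$, this gives $S\le3+Ch^2\rho S$. Hence $S\le6$ by the smallness of $h^2\rho$. With $\phi=\delta_j^2$, it then gives
$$\langle\hat\Omega_k\delta_j^2\rangle\le Ch^2\rho\qquad(j-1\le k\le h). \tag{A.10}$$

*Error decomposition.* Each summand of $\hat\mu_h$ equals
$$
Y_h\Omega_h-\Lambda\sum_ja_j(W_j-e_j)+\Lambda\sum_j(z_j-a_j)\delta_j+Y_h\Big[\hat\Omega_h\Big(1-\sum_j\nu_j\Big)-\Omega_h\Big].
$$
We bound the contribution of each term to $\mathsf E|\hat\mu_h-\mu_h|$.

The average of the first term differs from $\mu_h$ by a martingale average. Since $\mathsf E\,\Omega_h^2\le\Lambda$, it contributes at most $\sqrt{\Lambda/N}\le C\rho$.

The second term gives a martingale average with second moment at most $(\Lambda/N)\sum_j\langle A_j\rangle$. It contributes at most $C\sqrt h\,\rho$.

For the third, note that $\Lambda|z_j-a_j|\le\hat\Omega_h/\kappa+A_j$. By (2), (A.9) and (A.10), it contributes at most $Ch^2\rho$ for each $j$.

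For the fourth, let $T_j=\sum_{i\le j}|\nu_i|$, so that $T_j^2\le Ch\sum_{i\le j}\delta_i^2$. If $T_h\le1/2$, expanding $\Omega_h=\hat\Omega_h\prod_j(1+\nu_j)^{-1}$ bounds the bracket in absolute value by $2\hat\Omega_hT_h^2$. If $T_h>1/2$, the bound is $6\hat\Omega_hT_h^2+\Omega_h$. By (A.10), $\langle\hat\Omega_hT_h^2\rangle\le Ch^4\rho$.

It remains to bound $\langle\Omega_h\mathbf 1(T_h>1/2)\rangle$. Let $E_j=\{T_{j-1}\le1/2<T_j\}$, an event known before $W_j$. On $E_j$ we have $\Omega_{j-1}\le2\hat\Omega_{j-1}$. Since $(\Omega_j)$ is a martingale within the window,
$$\langle\Omega_h\mathbf 1(T_h>1/2)\rangle=\sum_j\langle\Omega_{j-1}\mathbf 1_{E_j}\rangle\le8\sum_j\langle\hat\Omega_{j-1}T_j^2\rangle\le Ch^5\rho.$$

This proves the estimation bound. Choosing the plan with the larger estimated welfare gives the regret bound.

**Part (ii).** Fix $h$ and keep $M=N\kappa^{h-1}$. Call date $h$ of a window *eligible* if the preceding $h-1$ treatments in that window all equal one. Some eligible dates will be *active*. At every other date, set $X_t=x^\circ$ and $P_t=\kappa$, and make both potential outcomes zero.

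The number of eligible dates is $Z\sim\mathrm{Binomial}(N,\kappa^{h-1})$. Under either plan, date $h$ is eligible with probability one. At an active date with $X_t\ne x^\circ$, the two plans take opposite actions.

First make all eligible dates active, with a fixed covariate other than $x^\circ$ and a fixed $e\in\mathcal E$. Let $Y_t(0)=0$, and let the $Y_t(1)\in\{-1,1\}$ be independent with common mean $\chi$ or $-\chi$, where $\chi=\min\{1,M^{-1/2}\}/4$. The relative entropy between the two data laws is at most $3M\chi^2\le3/16$, so their total variation distance is below $1/2$. The minimax regret is thus at least $\beta_h\chi/4$. This gives the first term of $\rho(M)$. It also settles the case $M<1$, since $V_1\le1$.

Now let $M\ge1$ and $m=\lfloor M\rfloor$. Deleting $x^\circ$ does not change $V_m$, because forecasting $\kappa$ at $x^\circ$ incurs no regret. Make the first $m$ eligible dates active. On them, run the $m$-round economies of Appendix A.4, constructed on $\mathcal X\setminus\{x^\circ\}$. The mixture of the economies $A_e$ and economy $B$ still have the same data law.

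Let $k(b)$ be the index of the next unused round at the start of window $b$, and put $\Delta_{m+1}=0$. The welfare difference between the plans has absolute value
$$\frac{\beta_h}{3N}\sum_b\Delta_{k(b)},$$
with opposite signs in $A_e$ and $B$. The two expected regrets sum to the mean of this quantity.

Each window has an eligible date with conditional probability $\kappa^{h-1}$, so that mean equals
$$\frac{\beta_h}{3M}\,\mathsf E\sum_{k\le m\wedge Z}\Delta_k.$$
The variable $Z$ is independent of the $m$-round construction. A binomial median is at least the floor of the mean, so $\Pr(Z\ge m)\ge1/2$. By (A.7), the minimax regret is at least $\beta_hV_m/(12M)$. Finally, $V_{\lceil M\rceil}\le2V_m$. Maximizing over $h$ completes the proof. ∎

### A.7 The examples in Section 3.3

The bound for $K$ functions is (F1).

For $k$ cells, apply (F1) to a grid of mesh $k/n$ in each cell. This gives $V_n\le2k\log(2n/k)+2k$. For the converse, draw the cell probabilities independently from a smooth prior on $[\kappa,1-\kappa]$ with finite Fisher information. Visit each cell $\lfloor n/k\rfloor$ times and draw $w_t$ from the model. By the van Trees inequality, the $j$th visit has expected regret at least $1/(Cj)$. Summing gives the matching lower bound.

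For the Hölder entries, take the functions in the unit Hölder ball on $[0,1]^d$ with values in $[\kappa,1-\kappa]$, restricted to rational points. Their sup-norm entropy at scale $\eta$ is $O(\eta^{-d/s})$. Rakhlin and Sridharan (2014, Theorem 1) show that sequential entropy $O(\eta^{-p})$ implies $V_n\lesssim n^{p/(2+p)}$ for $p<2$, and $V_n\lesssim n^{1-1/p}$ for $p>2$. Sup-norm entropy dominates sequential entropy, which gives both upper bounds.

For the lower bound, disjoint bumps let the class take any values $1/2\pm\chi$ on $n$ grid points, with $\chi\asymp n^{-s/d}$ and $\chi\le1/2-\kappa$. Fair-coin labels then give expected regret at least $n(\chi-\chi^2)\ge n\chi/2$. ∎
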